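# Learning from Minibatches with the Gromov-Monge Gap: A Sharp Dimension-Free Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gromov-Monge gap (GMG) is a regularizer designed to vanish on maps that move a distribution with minimal distortion. It is always trained on minibatches, but minimal distortion does not pass to subsets, and known convergence rates deteriorate with the dimension. We determine what the minibatch loss measures. For every bounded quadratic transport problem, the expected optimum on $n$ samples equals the population optimum over a convex set of couplings that does not depend on the cost, up to an error bounded in terms of $n$ alone. The error is $O((\log n/n)^{1/3})$ for kernel costs and $O(n^{-1/4}\sqrt{\log n})$ for arbitrary bounded costs. Both exponents are optimal. In particular, a Gromov-Monge map has a polynomially small minibatch gap in every dimension. For smooth nondegenerate maps and inner-product costs, we also determine the order of the log-probability that the minibatch gap is nonzero. It changes between dimensions two, three and four.

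## 1 Introduction

Representation learning often asks a map to match a prescribed distribution and to preserve geometry. These goals usually conflict. Uscidda et al. (2025) reconcile them with the Gromov-Monge gap, which subtracts from the distortion of a map the least distortion compatible with its marginals. The construction adapts the Monge gap (Uscidda and Cuturi, 2023) and was also proposed by Sotiropoulou and Alvarez-Melis (2024). Because the gap vanishes on a Gromov-Monge map, it should not compete with prior matching.

That argument concerns the population gap, whereas training minimizes the expected gap of a small batch. In linear optimal transport (OT), optimality passes to every subset by cyclical monotonicity. Uscidda et al. (2025, Prop. 3.2) state the same restriction principle for the GMG, but it does not hold (§2.2). Convergence of empirical measures is a poor substitute in high dimension. It is therefore unclear what the loss measures, and even whether it is small on the maps it is meant to select.

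**Our Contribution:** a sampling theory for quadratic OT that needs no assumption on dimension.

- **(i)** We give a population formula for the expected minibatch optimum of any bounded quadratic transport problem, with a dimension-free error (Thm. 3.2).
- **(ii)** We deduce a restriction principle for random batches (Cor. 3.3). We also characterize the sample complexity of the empirical Gromov-Wasserstein (GW) cost, instance by instance, up to polynomial dependence on the accuracy (Cor. 3.4).
- **(iii)** We prove that the exponents $1/3$ and $1/4$ are optimal, even for exact Gromov-Monge maps (Thm. 3.5). The parametric rate $n^{-1/2}$ is therefore unattainable.
- **(iv)** For smooth nondegenerate maps, we show that the minibatch gap is exactly zero with overwhelming probability in dimension at least three, but in general not in dimension two (Thm. 3.6).

## 2 Background: On Gaps, Restriction and Sampling

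### 2.1 The Gromov-Monge Gap

**Notation.** All spaces are standard Borel and all maps are measurable. We write $\|\alpha\|$ for the total mass of $|\alpha|$ when $\alpha$ is a signed measure, and $|\cdot|$ for Euclidean, Frobenius and Hilbert norms. Constants $c,C>0$ are universal unless stated otherwise.

**Quadratic problems.** For a kernel $\Lambda:\mathcal X^2\times\mathcal X^2\to\mathbb R$ and signed measures $\alpha,\beta$ on $\mathcal X^2$, put $\Lambda(\alpha,\beta)=\iint\Lambda\,d\alpha\,d\beta$ and $\Lambda(\alpha)=\Lambda(\alpha,\alpha)$. A map $T:\mathcal X\to\mathcal Y$ and costs $c_\mathcal X,c_\mathcal Y$ define
$$\Lambda_T\big((z,u),(z',u')\big)=\tfrac12\big(c_\mathcal X(z,z')-c_\mathcal Y(T(u),T(u'))\big)^2 .$$
Let $r$ be a distribution on $\mathcal X$, let $\Pi(r,r)$ be its set of self-couplings, and let $\iota=(\mathrm{Id},\mathrm{Id})\sharp r$. The distortion of $T$ is $\Lambda_T(\iota)$. By gluing, the GW cost (Mémoli, 2011) between $r$ and $T\sharp r$ is the infimum of $\Lambda_T$ over $\Pi(r,r)$. Thus
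$$\mathrm{GMG}_r(T)=\Lambda_T(\iota)-\inf_{\kappa\in\Pi(r,r)}\Lambda_T(\kappa).$$

**Minibatches.** Let $S=(Z_1,\dots,Z_n)\sim r^{\otimes n}$ have empirical measure $r_n$. Let $U_n$ be the set of nonnegative $n\times n$ matrices whose rows and columns sum to $1/n$. The self-couplings of $r_n$ are
$$\pi(P,S)=\sum_{i,j}P_{ij}\,\delta_{(Z_i,Z_j)},\qquad P\in U_n .$$
We study $\mathrm{GMG}_{r_n}(T)$ without entropic smoothing.

**Kernel costs.** Call $\Lambda$ *Hilbertian* if $\Lambda(\omega,\omega')=\langle F(\omega),G(\omega')\rangle$ for maps $F,G$ into the unit ball of a separable Hilbert space. A *kernel cost* is a continuous cost on a separable metric space that is conditionally positive definite up to sign. This is the class considered by Uscidda et al. It includes cosine similarity, inner products and squared Euclidean distances.

If both costs are kernel costs bounded by 1, then $\Lambda_T/C$ is Hilbertian. Indeed, for a base point $o$, the kernel $c_\mathcal X(x,x')-c_\mathcal X(x,o)-c_\mathcal X(o,x')+c_\mathcal X(o,o)$ is semidefinite and bounded by 4. Hence $c_\mathcal X$ has a bounded factorization, as does $c_\mathcal Y$. Such factorizations are stable under sums and products.

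### 2.2 Minimal Distortion Does Not Restrict

Take product costs on $\mathbb R$, so that $\Lambda_T(\kappa)$ is a constant minus $(\int zT(u)\,d\kappa)^2$. Let $T(u)=u-3$ and let $r$ be uniform on $\{-3,1,2\}$. Since $r$ is centered, Cauchy–Schwarz gives $\mathrm{GMG}_r(T)=0$.

Now let $s$ be uniform on $\{1,2\}$. The integral equals $-2$ for the identity and $-5/2$ for the swap, so $\mathrm{GMG}_s(T)=9/4$. Restriction fails because the linearized cost changes with the reference distribution.

### 2.3 Sampling Quadratic Problems

**Statistical OT.** Convergence rates for empirical GW costs are due to Zhang et al. (2024), Kato and Wang (2025) and Leung et al. (2026), among others. Their exponents or constants depend on the dimension. Fatras et al. (2021) study minibatch losses, including GW, and averaged minibatch plans.

For a linear objective, the cost of the averaged plan is the average cost. For a quadratic objective this identity fails, because the optimal plan can depend strongly on the batch. This is the main obstacle here.

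**Dense combinatorial optimization.** Alon et al. (2003) show that a random subproblem approximates a dense constraint satisfaction problem over a fixed alphabet. In our setting the alphabet is the second sample, so it is random and grows with $n$. The sampled and population optima then need not be polynomially close (§4).

Our proof borrows three ideas: conditioning on a few variables to remove correlations (Montanari, 2008; Barak et al., 2011; Raghavendra and Tan, 2012), Maurey's sampling argument (Pisier, 1981), and Marton's (1986) coupling.

## 3 The Gromov-Monge Gap on Minibatches

### 3.1 A Population Formula

**Definition 3.1 (Realizable couplings).** A *rule* is a map $P:\mathcal X^n\to U_n$. Set
$$\mathcal A_n(r)=\big\{\mathbb E\,\pi(P(S),S):P\text{ a rule}\big\},\qquad \mathrm{GMG}^{(n)}_r(T)=\Lambda_T(\iota)-\inf_{\kappa\in\mathcal A_n(r)}\Lambda_T(\kappa).$$

The set $\mathcal A_n(r)$ is convex, contains $\iota$, and lies in $\Pi(r,r)$. It depends on neither $T$ nor the costs. Since $P_{ij}\le1/n$, each of its elements satisfies
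$$\kappa\le\iota+(n-1)\,r\otimes r.\tag{1}$$

**Theorem 3.2.** *For every $r$, every $n\ge2$ and every kernel with $|\Lambda|\le1$,*
$$\Big|\;\mathbb E\min_{P\in U_n}\Lambda\big(\pi(P,S)\big)-\inf_{\kappa\in\mathcal A_n(r)}\Lambda(\kappa)\Big|\le C\rho_n,$$
*where $\rho_n=n^{-1/4}\sqrt{\log n}$. If $\Lambda$ is Hilbertian, one can take $\rho_n=(\log n/n)^{1/3}$.*

No continuity or convexity is assumed, so the theorem also covers other bounded GW losses and fused GW. In the next two statements, costs are bounded by 1, and $\rho_n$ takes the smaller value for kernel costs.

**Corollary 3.3 (Random restriction).** *For all $r$ and $T$,*
$$\big|\mathbb E\,\mathrm{GMG}_{r_n}(T)-\mathrm{GMG}_r^{(n)}(T)\big|\le C\rho_n .$$
*Moreover, with probability at least $1-e^{-t}$,*
$$\mathrm{GMG}_{r_n}(T)\le\mathrm{GMG}_r(T)+C\big(\rho_n+\sqrt{t/n}\big).$$

For unpaired data, let $\mathrm{GW}^K(p,q)$ be the infimum of the GW objective over couplings $\pi$ of $p$ and $q$ with $\pi\le K\,p\otimes q$.

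**Corollary 3.4 (Independent samples).** *For independent samples from $p$ and $q$, and every $K\ge1$,*
$$\mathrm{GW}^n(p,q)-C\rho_n\le\mathbb E\,\mathrm{GW}(p_n,q_n)\le\mathrm{GW}^K(p,q)+C\big(\rho_n+\sqrt{K/n}\big).$$

Let $K(\varepsilon)=\inf\{K:\mathrm{GW}^K\le\mathrm{GW}+\varepsilon\}$ and suppose $C\rho_n\le\varepsilon$. Then bias at most $\varepsilon$ requires $n\ge K(2\varepsilon)$. Conversely, a constant multiple of $K(\varepsilon)/\varepsilon^2$ samples guarantees bias at most $3\varepsilon$.

### 3.2 Sharpness of the Exponents

**Theorem 3.5.** *For every sufficiently large $n$, there are two examples on finite spaces, with symmetric costs bounded by 1 and $\mathrm{GMG}_r(T)=0$, such that:*

1. *in the first, the costs are positive semidefinite and $\mathbb E\,\mathrm{GMG}_{r_n}(T)\ge n^{-1/3}(\log n)^{-14}$;*
2. *in the second, $\mathbb E\,\mathrm{GMG}_{r_n}(T)\ge n^{-1/4}(\log n)^{-14}$.*

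Since $0\le\mathrm{GMG}^{(n)}_r\le\mathrm{GMG}_r$, Thm. 3.2 and Cor. 3.3 are sharp up to logarithmic factors.

The construction confines good couplings to the edges of a tree with many long legs. On a tree, the marginals determine the coupling. A small sampling error at the end of a leg therefore changes the coupling along the whole leg. A quadratic term rewards these amplified changes, which the population cannot imitate without leaving the tree.

### 3.3 Exact Restriction for Smooth Maps

Regular maps behave much better than the worst case. Let $\mathcal X\subset\mathbb R^d$ be a convex body with $d\ge2$, and let $r$ have a positive $C^1$ density on $\mathcal X$. Let $T:\mathcal X\to\mathbb R^D$ be $C^1$, and take inner products as costs. Call $T$ *nondegenerate* if, for some $\lambda>0$,
$$\Lambda_T(\kappa)-\Lambda_T(\iota)\ge\lambda\int|z-u|^2\,d\kappa\qquad\text{for all }\kappa\in\Pi(r,r).\tag{2}$$

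**Theorem 3.6.** *Let $T$ be nondegenerate, and set*
$$a_n=\begin{cases}1&d=2,\\ n^{1/3}&d=3,\\ n^{1/3}(\log n)^{2/3}&d\ge4.\end{cases}$$
*The following hold for large $n$, with constants depending on $r$ and $T$.*

- **Upper bound.** *If $d\ge3$, then $\mathbb P(\mathrm{GMG}_{r_n}(T)>0)\le e^{-ca_n}$.*
- **Lower bound.** *If $DT(z)^\top T(u)$ and $u$ are linearly independent for some $z,u\in\mathcal X$, then $\mathbb P(\mathrm{GMG}_{r_n}(T)>0)\ge e^{-Ca_n}$.*

The two vectors in the last condition are the $z$-gradients of the target and source costs. Some such condition is necessary, since a linear isometry has zero gap on every batch. Condition (2) excludes references with a nontrivial orthogonal symmetry. Those remain covered by Cor. 3.3.

### 3.4 Learning with the Minibatch Gap

Consider the training objective $\Delta(T)+\beta\,\mathbb E\,\mathrm{GMG}_{r_n}(T)$, where $\Delta\ge0$ is a fitting loss. Cor. 3.3 has two practical consequences.

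- **The gap is compatible with fitting.** Suppose the model contains a map with $\Delta=\mathrm{GMG}_r=0$. Then every minimizer satisfies $\Delta(T)+\beta\,\mathrm{GMG}^{(n)}_r(T)\le C\beta\rho_n$, whatever the data and latent dimensions.
- **The batch size selects the competitors.** The loss compares $T$ only with rearrangements in $\mathcal A_n(r)$. By (1), these move at most $n\,r(A)r(B)$ mass between disjoint sets $A$ and $B$. High dimension can hide better maps from the loss, but it cannot create a large penalty on an optimal map.

## 4 Illustrative Examples

**The set $\mathcal A_n(r)$ cannot be replaced by $\Pi(r,r)$.** Let $p=q$ be uniform on $\{\pm1\}^d$, with cosine costs and $d=\lceil4\log n\rceil$. A coupling has distortion $(d-|\mathbb E\,xy^\top|^2)/d^2$. If $\pi\le n\,p\otimes q$, then Bessel's inequality and the sub-Gaussian bound for random signs give
$$|\mathbb E\,xy^\top|^2\le\mathbb E\,|\mathbb E[x\mid y]|^2\le2\log n .$$
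By Cor. 3.4, $\mathbb E\,\mathrm{GW}(p_n,q_n)\ge c/\log n$ for large $n$, although $\mathrm{GW}(p,q)=0$.

**Curved decoders covered by Thm. 3.6.** Suppose $\Sigma=\int zz^\top dr$ has distinct eigenvalues, and the mean $\bar z$ is orthogonal to none of its eigenvectors. Given $\kappa$, choose an orthogonal $O$ such that $G=\int Ouz^\top d\kappa$ is symmetric positive semidefinite. With $\bar\Sigma=(\Sigma+O\Sigma O^\top)/2$,
$$|\Sigma|^2-|G|^2\ge\operatorname{tr}\big[(\bar\Sigma-G)(\bar\Sigma+G)\big]\ge\tfrac12\lambda_{\min}(\Sigma)\int|z-Ou|^2d\kappa .$$
Also, with constants depending on $r$,
$$|O-I|\lesssim|O\Sigma O^\top-\Sigma|+|O\bar z-\bar z|\lesssim\Big(\int|z-Ou|^2d\kappa\Big)^{1/2}.$$
So the identity map satisfies (2).

Now let $T(z)=(z,\eta h(z))$, where $h$ is a nonconstant $C^1$ function with $\int h(z)z\,dr=0$. The left side of (2) decreases by only $\eta^2|\int h(u)(z-u)\,d\kappa|^2$. For small $\eta>0$, this map satisfies both hypotheses of Thm. 3.6.

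## 5 Conclusion

The expected minibatch GMG is, up to a dimension-free error with sharp exponent, a population gap over the couplings that a batch can realize. This justifies combining it with prior matching in high dimension, despite the failure of exact restriction. The optimal logarithmic factors remain open, as does the analogue of Thm. 3.6 for symmetric priors.

# Appendix

Section A states the external results we use. Section B contains the proofs.

## A Additional Background

**Marton's coupling (Marton, 1986).** Let $\nu$ be a product probability measure with $N$ factors, and let $\mu$ be any probability measure on the same space. There is a coupling in which the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(\mu\|\nu)/2}$. It is built from successive maximal couplings, so it can be chosen measurably in $\mu$.

**Rounding (Altschuler et al., 2017, Lemma 7).** Suppose the row and column sums of a nonnegative $n\times n$ matrix differ from $1/n$ by a total of $e$. Then the matrix is within entrywise $\ell_1$ distance $2e$ of $U_n$.

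**Divergence-free fields (Temam, 1977, Ch. I, Thm. 1.4).** On a bounded Lipschitz domain, smooth compactly supported divergence-free fields are dense in the $L^2$-orthogonal complement of the gradients.

We also use jointly measurable versions of conditional densities, and measurable selections of minimizers over the compact set $U_n$.

## B Proofs

### B.1 Proof of Thm. 3.2

Let $d_H$ be the fraction of coordinates in which two batches differ. Each index carries mass at most $2/n$ in a matrix of $U_n$, so
$$\|\pi(P,S)-\pi(P,S')\|\le4\,d_H(S,S').\tag{3}$$

A *record of length $t$* is a pair $V=(\mathbf i,S_{\mathbf i})$. Here $\mathbf i$ is a random list of $t$ index pairs, which may depend arbitrarily on $S$, and $S_{\mathbf i}$ gives the sample values at those indices. An *extension* of $V$ appends one pair. Put $\eta_t=2t/n+\sqrt{t\log n/n}$.

**Lemma B.1 (Erasing a record).** *For any record $V$ of length $t$, there is a batch $S^\circ\sim r^{\otimes n}$, independent of $V$, with $\mathbb E\,d_H(S,S^\circ)\le\eta_t$.*

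*Proof.* For a fixed list $i$, let $q_i=\mathbb P(\mathbf i=i\mid S_i)$. Given $V$, Bayes' formula shows that the unlisted coordinates have density at most $1/q_{\mathbf i}$ with respect to the product law. Their relative entropy is therefore at most $\log(1/q_{\mathbf i})$. Summing over lists gives $\mathbb E(1/q_{\mathbf i})\le n^{2t}$, so the expected relative entropy is at most $2t\log n$.

Conditionally on $V$, apply Marton's coupling to the unlisted coordinates and resample the listed ones independently. The resulting batch has conditional law $r^{\otimes n}$. Jensen's inequality gives the bound. ∎

Fix a rule $P$ and a record $V$ of length $t$. Write
$$\hat\pi=\pi(P(S),S),\qquad\kappa=\mathbb E\hat\pi,\qquad\pi_V=\mathbb E[\hat\pi\mid V],\qquad\kappa_V=\mathbb E[\pi(P(S),S^\circ)\mid V].$$
For each value $v$ of $V$, the map $S^\circ\mapsto\mathbb E[P(S)\mid S^\circ,V=v]$ is a rule. Independence of $S^\circ$ and $V$, together with (3), gives
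$$\kappa_V\in\mathcal A_n(r)\ \text{ a.s.},\qquad\mathbb E\|\pi_V-\kappa_V\|\le4\eta_t.\tag{4}$$

**Lemma B.2 (A saturated record).** *Let $H=\log(e(n+1))$ and $k\ge1$. There is a record $V$ of length less than $k$ such that every extension $V^+$ satisfies*
$$\mathbb E\|\pi_{V^+}-\pi_V\|\le2\sqrt{H/k}+8\eta_k .$$

*Proof.* Let $\mu=\iota+n\,r\otimes r$, and let $g_V\in[0,1]$ be the density of $\pi_V\wedge\mu$ with respect to $\mu$. By (1) and (4), every record of length at most $k$ satisfies
$$\mathbb E\|\pi_V-g_V\mu\|\le4\eta_k.\tag{5}$$

The function $\phi(s)=s\log(e/s)$ is increasing and concave on $[0,1]$. Since $\int g_V\,d\mu\le1$ and $\mu$ has mass $n+1$, the potential $\mathcal E(V)=\mathbb E\int\phi(g_V)\,d\mu$ lies in $[0,H]$.

The measure $\mathbb E[g_{V^+}\mid V]\,\mu$ lies below both $\pi_V$ and $\mu$. Hence $\mathbb E[g_{V^+}\mid V]\le g_V$, and in particular $g_{V^+}=0$ a.s. where $g_V=0$. For $s>0$,
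$$\phi(s)+\phi'(s)(s'-s)-\phi(s')=s'\log(s'/s)-s'+s\ge(\sqrt{s'}-\sqrt s)^2 .$$
Take conditional expectations and use $\phi'\ge0$. Then integrate and apply Cauchy–Schwarz:
$$\mathcal E(V)-\mathcal E(V^+)\ge\mathbb E\int(\sqrt{g_{V^+}}-\sqrt{g_V})^2d\mu\ge\tfrac14\Big(\mathbb E\int|g_{V^+}-g_V|\,d\mu\Big)^2 .$$

Start from the empty record, and extend it whenever some extension lowers $\mathcal E$ by more than $H/k$. This stops after fewer than $k$ steps. The last display and (5) give the claim. ∎

**Lemma B.3 (Decoupling).** *For every rule there is a record $V$, of length $t$ with $\eta_t\le C\rho_n$, with the following property. Take $S^\circ$ from Lemma B.1. Given $S^\circ$, draw $S'$ from the conditional law of $S$, independently of $(S,V)$, and put $\hat\pi'=\pi(P(S'),S')$. Then*
$$\text{(a)}\quad|\mathbb E\Lambda(\hat\pi)-\mathbb E\Lambda(\pi_V)|\le C\rho_n,\qquad\qquad\text{(b)}\quad|\mathbb E\Lambda(\hat\pi,\hat\pi')-\Lambda(\kappa)|\le C\rho_n .$$

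*Proof.* By construction, $V$ is independent of $(S^\circ,S')$, and $\mathbb E\,d_H(S,S')\le2\eta_t$.

*General kernels.* Take $V$ from Lemma B.2 with $k=\lceil\sqrt n\rceil$. Let $P'$ be any random element of $U_n$. Extend $V$ by a pair $(I,J)$ drawn from $P'$. The point $\omega=(Z_I,Z_J)$ is determined by $V^+$, so
$$\big|\mathbb E\Lambda\big(\hat\pi-\pi_V,\pi(P',S)\big)\big|=\big|\mathbb E\Lambda(\pi_{V^+}-\pi_V,\delta_\omega)\big|\le C\rho_n .$$
The choice $P'=P(S)$ proves (a), because $\mathbb E\Lambda(\pi_V,\hat\pi)=\mathbb E\Lambda(\pi_V)$.

For (b), choose $P'=P(S')$. By (3), replacing $\pi(P',S)$ with $\hat\pi'$ costs at most $C\eta_t$. Independence gives $\mathbb E\Lambda(\pi_V,\hat\pi')=\Lambda(\kappa)$, which proves (b).

*Hilbertian kernels.* Let $V$ record $t=\lceil(n/\log n)^{1/3}\rceil$ pairs drawn independently from $P(S)$. The average of $F$ over these pairs estimates $\int F\,d\hat\pi$ with mean squared error at most $1/t$. Conditional expectation given $V$ does at least as well, so
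$$\mathbb E\Big|\int F\,d(\hat\pi-\pi_V)\Big|^2\le1/t .$$
The same bound holds for $G$. Since $\mathbb E[\pi_V\mid S^\circ]=\kappa$, we have
$$\mathbb E\Lambda(\hat\pi)-\mathbb E\Lambda(\pi_V)=\mathbb E\Lambda(\hat\pi-\pi_V),\qquad\mathbb E\Lambda(\hat\pi,\hat\pi')-\Lambda(\kappa)=\mathbb E\Lambda\big(\mathbb E[\hat\pi-\pi_V\mid S^\circ]\big).$$
Both right sides are at most $1/t$ in absolute value, by Cauchy–Schwarz and Jensen. ∎

*Proof of Thm. 3.2.* First let $P$ select a minimizer on each batch. By (a) and (4),
$$\mathbb E\Lambda(\hat\pi)\ge\mathbb E\Lambda(\kappa_V)-C\rho_n\ge\inf_{\mathcal A_n(r)}\Lambda-C\rho_n .$$

Conversely, let $P$ be any rule, with mean coupling $\kappa$. On the batch $S^\circ$, use the matrix $\bar P=\mathbb E[P(S)\mid S^\circ]\in U_n$. By (3) and (b),
$$\mathbb E\Lambda\big(\pi(\bar P,S^\circ)\big)=\mathbb E\Lambda\big(\pi(P(S),S^\circ),\pi(P(S'),S^\circ)\big)\le\mathbb E\Lambda(\hat\pi,\hat\pi')+8\eta_t\le\Lambda(\kappa)+C\rho_n .$$
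Since $S^\circ\sim r^{\otimes n}$, the left side bounds the expected minimum from above. ∎

### B.2 Proofs of Cor. 3.3 and Cor. 3.4

The expected distortion on a batch is $\Lambda_T(\iota)+O(1/n)$, so Thm. 3.2 gives the first claim of Cor. 3.3. By (3), changing one sample changes the gap by at most $C/n$. McDiarmid's inequality and $\mathrm{GMG}_r^{(n)}\le\mathrm{GMG}_r$ give the second claim.

For Cor. 3.4, apply Thm. 3.2 on $\mathcal X\times\mathcal Y$ with $r=p\otimes q$. Let $\Lambda$ be the GW kernel composed with the projection $((x,y),(x',y'))\mapsto(x,y')$. By (1), each element of $\mathcal A_n(r)$ projects to a coupling below $n\,p\otimes q$. This proves the lower bound.

Now let $\pi=h\,p\otimes q$ be a coupling with $h\le K$. The measure $\sum_{i,j}n^{-2}h(x_i,y_j)\delta_{(x_i,y_j)}$ has mean $\pi$. Each row or column sum of its weights, multiplied by $n$, has mean 1 and variance at most $K/n$. Rounding yields a rule whose projected mean is within $4\sqrt{K/n}$ of $\pi$. This proves the upper bound. ∎

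### B.3 Proof of Thm. 3.5

Let $k=L$ in case 1 and $k=L^2$ in case 2. Choose $L$ as the largest power of 2 with $C_1L^2k\log n\le n$, where $C_1$ is a large constant. Set
$$m=\log_2(Lk),\qquad N=m+1,\qquad w=\frac1{2N},\qquad\tau=\frac{L}{50\sqrt n},\qquad\theta=\frac{c_0}{N^3},$$
where $c_0$ is a small constant chosen last. Thus $N\asymp\log n$.

**The tree.** Let $g_0,\dots,g_{L-1}\in\{\pm1\}^{\log_2L}$ be the reflected Gray code. For labels $j\in J=\{\pm1\}^{\log_2k}$, define source points $x_{l,j}=(g_l,j)\in\mathbb R^m$ for $0\le l<L$. Define target points
$$y_{0,j}=(g_0,0),\qquad y_{l,j}=\big(\tfrac{g_{l-1}+g_l}2,\,j\big)\quad(0<l<L),\qquad y_{L,j}=(g_{L-1},j).$$
Join $x_{l,j}$ to $y_{l,j}$ and to $y_{l+1,j}$. This gives a bipartite tree with $k$ legs meeting at the hub $(g_0,0)$. Let $\nu$ be uniform on its $2Lk$ edges.

Put $\chi(x_{l,j})=(-1)^l$. Put $\psi_j(y_{l,j})=(-1)^l$ for $0<l<L$, and $\psi_j=0$ elsewhere. Let $R(x,y)$ be the signed measure giving weights $+1,-1,\dots,+1$ to the successive edges of the path from $x$ to $y$. Its marginals are $\delta_x$ and $\delta_y$, and $\|R(x,y)\|\le4L$. Superscripts denote coordinates.

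**Lemma B.4.** *Let $\pi$ be a coupling with the same marginals as $\nu$, and let $\delta$ be its mass outside the edges. Then:*

1. $\int R\,d\pi=\nu$ *and* $\|\pi-\nu\|\le5L\delta$;
2. $\sum_{s\le m}s\int x^sy^s\,d(\pi-\nu)\le-2\delta$;
3. $|\int\varphi(x)y^t\,d(\pi-\nu)|\le12\delta$ *for all* $\varphi\in\{x^1,\dots,x^m,\chi\}$ *and* $t\le m$.

*Proof.* (1) A signed measure on the edges of a tree is determined by its marginals, as one sees by removing leaves. Moreover, $R(x,y)=\delta_{(x,y)}$ on edges.

(2) Each term $y^s(y^s-x^s)$ is 0 or 2. All of them vanish exactly when $(x,y)$ is an edge.

(3) Solve $\varphi(x)y^t=f(x)+h(y)$ on the edges, with $h=0$ at the hub. Along a leg, $|f(x_0)|\le1$ and
$$f(x_l)-f(x_{l-1})=\tfrac12\big(\varphi(x_l)-\varphi(x_{l-1})\big)\big(x_l^t+x_{l-1}^t\big).$$
These increments telescope if $\varphi=\chi$, and vanish if $\varphi=x^t$.

Let $\varphi=x^s$ with $s\ne t$. One of these two coordinates takes the same value at every flip of the other. Indeed, labels are constant, and a faster Gray bit always has the same value when a given slower bit flips. The sum therefore telescopes, either directly or after summation by parts.

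In all cases the partial sums are at most 4 in absolute value, so $|f|\le5$ and $|h|\le6$. The function $\varphi y^t-f-h$ is bounded by 12 and vanishes on edges, while $\int(f+h)\,d(\pi-\nu)=0$. ∎

**The spaces.** Source and target each consist of classes $0,1,\dots,N$. Class 0 carries the corresponding marginal of $\nu/2$. Every other class has mass $w$:

- Each class $1\le s<m$ is a single point.
- Class $m$ has two points, $+$ and $-$, of equal mass.
- In the source, class $N$ has two points of equal mass, with $\chi=0$ and $\chi=1$. In the target, it has a point $*$ of mass $w/2$ and points $t_i$, $i\in J$, of mass $w/(2k)$.

Let $\pi^*$ equal $\nu/2$ on class 0 and the identity coupling on classes $1,\dots,m$. In class $N$, it sends $\{\chi=1\}$ to $*$ and $\{\chi=0\}$ to the points $t_i$.

Define features in $\mathbb R^{N+1}$. On class 0, let $\Phi(x)=\theta(x,0,\chi(x))$ and $\Psi(y)=\theta(y,0,0)$. On class $s\ge1$, both features equal $\sqrt{s/N}\,e_s$, multiplied by the sign in class $m$. In class $N$, add $\theta\chi e_{N+1}$ to $\Phi$. Set
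$$a(x,x')=\langle\Phi(x),\Phi(x')\rangle,\qquad b(y,y')=\langle\Psi(y),\Psi(y')\rangle+\theta^2B(y,y').$$

In case 1, let $B(y,y')=\sum_j\psi_j(y)\psi_j(y')$. Then $a$ and $b$ are positive semidefinite.

In case 2, let $W_{ij}=(-1)^{\#\{s:\,i^s=j^s=-1\}}$ be the Walsh matrix, so that $W^\top W=kI$. Let $B(y,y')=B^\circ(y,y')+B^\circ(y',y)$, where
$$B^\circ(t_i,y')=\sum_jW_{ij}\psi_j(y')-\frac{2\tau}w\mathbf 1\{y'\text{ is in class }N\},$$
and $B^\circ$ vanishes for other first arguments. For large $n$, we have $|B|\le1$ and $|a|,|b|\le2$ in both cases.

The example is $\mathcal X=\operatorname{supp}\pi^*$, $r=\pi^*$ and $T(x,y)=y$. The costs are $a/2$, read on the first coordinate, and $b/2$. Minimizing distortion amounts to maximizing
$$Q(\pi)=\iint ab\,d\pi\,d\pi=|\Gamma(\pi)|^2+\theta^2\iint aB\,d\pi\,d\pi,\qquad\Gamma(\pi)=\int\Phi\Psi^\top d\pi .$$
More precisely, each gap is one quarter of the corresponding suboptimality in $Q$.

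Let $\sigma$ act on the source by flipping the last label bit in class 0 and swapping the two points of class $m$. It preserves both the source distribution and $a$.

**Step 1: an optimal coupling respects the classes.** Let $\pi$ have the marginals of $\pi^*$. Let $\pi_{st}$ be its mass between classes $s$ and $t$, and put $\alpha=\sum_{s\ne t}\pi_{st}$. Let $\beta$ be its mass between opposite signs in class $m$. After applying $\sigma$ if necessary, $2\beta\le\pi_{mm}$.

Let $Q_0$ denote $Q$ at $\theta=0$. Since $\pi_{st}\le w$ for $s,t\ge1$, and $2st=s^2+t^2-(s-t)^2$,
$$Q_0(\pi)\le\frac w{N^2}\Big(\sum_{s,t}st\,\pi_{st}-2m^2\beta\Big)\le Q_0(\pi^*)-\frac{\alpha+\beta}{4N^3}.$$

Recouple the mismatched mass so that classes and signs agree. This changes $\pi$ by at most $2(\alpha+\beta)$ in norm and raises $Q_0$ to $Q_0(\pi^*)$. The kernel of $Q-Q_0$ is bounded by $C\theta$. For small $c_0$, the recoupling therefore does not decrease $Q$.

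**Step 2: $\pi^*$ is optimal.** For a signed measure $\pi$ respecting classes and signs, put $u_j(\pi)=\int\chi\psi_j\,d\pi$ and $v_i=\pi(\chi=1,\,y=t_i)$. Direct expansion gives, in cases 1 and 2 respectively,
$$Q(\pi)=|\Gamma(\pi)|^2+\theta^4\sum_j\sum_{\varphi\in\{x^1,\dots,x^m,\chi\}}\Big(\int\varphi\psi_j\,d\pi\Big)^2,\tag{6}$$
$$Q(\pi)=|\Gamma(\pi)|^2+2\theta^4\sum_iv_i\Big((Wu)_i-\frac{2\tau\mu_1}w\Big)-\frac{4\theta^2\tau}w\mu_2\mu_3.\tag{7}$$
Here $\mu_1,\mu_2,\mu_3$ are the masses, within class $N$, of $\{\chi=1\}$, of $\{y\neq *\}$, and of the whole class. For population couplings they equal $w/2$, $w/2$ and $w$.

Let $\pi$ be such a population coupling, and let $\delta$ be the off-edge mass of its normalized class-0 part. The other classes contribute a fixed matrix to $\Gamma$. In columns $s\le m$, this matrix is diagonal with entries $ws/N$. Class 0 contributes only to those columns. Parts 2 and 3 of Lemma B.4 give
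$$|\Gamma(\pi)|^2-|\Gamma(\pi^*)|^2\le-\theta^2\delta/N^2+C\theta^4N^2\delta .$$

In (6), each integral has absolute value at most $1/k$. By part 1, the second term exceeds its value at $\pi^*$ by at most $C\theta^4NL\delta/k=C\theta^4N\delta$.

In (7), both $u$ and $v$ vanish at $\pi^*$. We have $|u|^2\le5L\delta/k$ and $0\le v_i\le w/(2k)$. Using $(z-\tau)_+\le z^2/(4\tau)$, the middle term is at most
$$\frac{\theta^4w|u|^2}{4\tau}\le C\theta^4\frac{\sqrt n}k\,\delta\le C\theta^4N\delta .$$

For small $c_0$, the term $-\theta^2\delta/N^2$ dominates in both cases. Hence $\mathrm{GMG}_r(T)=0$.

**Step 3: a competitor on the batch.** For $z=(x,y)$, let $R_z=R(\sigma x,y)$ in class 0, and $R_z=\delta_z$ otherwise. Put $\tilde\pi=\frac1n\sum_iR_{Z_i}$. Part 1 of Lemma B.4 gives $\mathbb E\tilde\pi=\pi^*$.

The target marginal of $\tilde\pi$ is the empirical one. Its source marginal is the image of the empirical one under $\sigma$, apart from a discrepancy in class $m$ of expected norm $O(n^{-1/2})$.

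For an edge $e$, the variable $R_Z(e)$ takes values in $\{0,\pm1\}$ and has mean $1/(4Lk)$. It is nonzero only if $x$ or $\sigma x$ lies in the leg of $e$, which has probability $1/k$. Bernstein's inequality gives
$$\mathbb P\big(\tilde\pi(e)<\pi^*(e)/2\big)\le e^{-cn/(L^2k)}.$$
The remaining atoms have mass at least $w/(2k)$ and obey the same bound. For large $C_1$, the event $\tilde\pi\ge\pi^*/2$ thus has probability at least $1-n^{-3}$.

In case 1, put $\pi'=\tilde\pi$. In case 2, obtain $\pi'$ as follows. For each $i$ with $(Wu(\tilde\pi))_i>\tau$, remove mass $w/(4k)$ from each of $(\chi=0,t_i)$ and $(\chi=1,*)$. Add the same mass to each of $(\chi=1,t_i)$ and $(\chi=0,*)$. This preserves the marginals, $\Gamma$ and $u$.

On the event above, $\pi'\ge0$. Off that event, $|Q(\pi')|\le CL^2\le Cn$. Correct the discrepancy in class $m$ and undo $\sigma$. Since $\mathbb E\,Q(r_n)=Q(\pi^*)+O(1/n)$, we obtain
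$$4\,\mathbb E\,\mathrm{GMG}_{r_n}(T)\ge\mathbb E\,Q(\pi')-Q(\pi^*)-Cn^{-1/2}.\tag{8}$$

**Step 4: the gain.** The vector $u(\tilde\pi)$ is an average of $n$ independent copies of the centered vector $\xi=u(R_Z)$. Suppose $Z=(x_{l,j},y)$, and let $j'$ be $j$ with its last bit flipped. The path defining $R_Z$ descends leg $j'$ and climbs leg $j$. Hence $\xi_{j'}=2l$ and $\xi_j\le0$, and the other coordinates vanish.

In case 1, (6) is a sum of squares of linear functionals, so $\mathbb E\,Q(\tilde\pi)-Q(\pi^*)$ is the sum of their variances. It is at least
$$\theta^4\,\mathbb E|\xi|^2/n\ge c\,\theta^4L^2/n\ge c\,n^{-1/3}(\log n)^{-38/3}.$$

In case 2, half of the rows $i$ satisfy $W_{ij'}=-W_{ij}$ for every $j$. For those rows, $\mathbb E|(W\xi)_i|\ge(L-1)/2$. Symmetrization and Khintchine's inequality yield
$$\mathbb E\big((Wu(\tilde\pi))_i\big)_+\ge\frac{L-1}{8\sqrt{2n}}\ge2\tau .$$
Jensen's inequality gives $\mathbb E|\Gamma(\tilde\pi)|^2\ge|\Gamma(\pi^*)|^2$, and the masses $\mu_1,\mu_2,\mu_3$ fluctuate by $O(n^{-1/2})$ in mean. Therefore (7) gives
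$$\mathbb E\,Q(\pi')-Q(\pi^*)\ge\frac{\theta^4w}{2k}\sum_i\mathbb E\big((Wu(\tilde\pi))_i-\tau\big)_+-\frac C{\sqrt n}\ge c\,n^{-1/4}(\log n)^{-53/4}-\frac C{\sqrt n}.$$
Substituting in (8) proves both claims for large $n$. ∎

### B.4 Proof of Thm. 3.6

Constants may now depend on $r$ and $T$. Put
$$\Gamma(\kappa)=\int T(u)z^\top d\kappa,\qquad M=\Gamma(\iota),\qquad M_n=\int T(z)z^\top dr_n,\qquad R(\kappa)^2=\int|z-u|^2d\kappa .$$
For fixed marginals, $\Lambda_T(\kappa)$ is a constant minus $|\Gamma(\kappa)|^2$.

**Step 1: consequences of nondegeneracy.** Apply (2) to $(1-t)\iota+t\kappa$ and let $t\to0$. This shows that $\iota$ maximizes $\int\langle M^\top T(u)-\lambda u,z\rangle\,d\kappa$. By cyclical monotonicity and Rockafellar's theorem, $M^\top T=\nabla\varphi$ with $A:=\nabla^2\varphi\succeq\lambda I$.

Let $D_\varphi(z,u)=\varphi(z)-\varphi(u)-\langle\nabla\varphi(u),z-u\rangle$, and define
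$$\mathcal J(\kappa)=2\int D_\varphi\,d\kappa-\Big|\int T(u)(z-u)^\top d\kappa\Big|^2 .$$
On $\Pi(r,r)$ we have $\mathcal J=|M|^2-|\Gamma|^2\ge\lambda R^2$.

Let $v$ be a smooth compactly supported divergence-free field divided by the density of $r$. Its flow preserves $r$. Expanding the last inequality to second order along this flow gives, for some $c_1\in(0,1)$,
$$\Big|\int Tv^\top dr\Big|^2\le(1-c_1)\int v^\top Av\,dr.\tag{9}$$
By density, (9) holds for every $v\in L^2(r)$ orthogonal to all smooth gradients.

**Step 2: stability under a change of reference.** We claim that $r$ has a weak neighborhood $\mathcal U$, among distributions on $\mathcal X$, such that
$$\mathcal J(\kappa)\ge c\,R(\kappa)^2\qquad\text{for all }s\in\mathcal U,\ \kappa\in\Pi(s,s).\tag{10}$$
Otherwise there are $s_j\to r$ and $\kappa_j\in\Pi(s_j,s_j)$ with $R_j=R(\kappa_j)>0$ and $\mathcal J(\kappa_j)<R_j^2/j$. Applying (2) to weak limits shows that $R_j\to0$.

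Pass to a subsequence along which $2R_j^{-2}\int D_\varphi\,d\kappa_j\to b\ge\lambda$. We may also assume that the vector measures
$$\mathfrak m_j(f)=R_j^{-1}\int\langle f(u),z-u\rangle\,d\kappa_j$$
converge weakly to some $\mathfrak m$, since their total variations are at most 1.

For fixed $\eta>0$, the pairs with $|z-u|>\eta$ contribute $O(R_j/\eta)$ to $\mathfrak m_j(f)$. On the other pairs, $(z-u)^\top A(u)(z-u)\le(2+o(1))D_\varphi(z,u)$, uniformly as $\eta\to0$. Cauchy–Schwarz therefore gives
$$\mathfrak m(f)^2\le b\int f^\top A^{-1}f\,dr\qquad\text{for all continuous }f .$$
Hence $\mathfrak m=v\,r$ with $\int v^\top Av\,dr\le b$.

Since $\kappa_j$ has equal marginals, Taylor's formula gives $\mathfrak m_j(\nabla h)=O(R_j)$ for smooth $h$. So $v$ satisfies (9). It follows that $\lim\mathcal J(\kappa_j)/R_j^2\ge c_1b>0$, a contradiction.

**Step 3: the upper bound.** By Hoeffding's inequality, $r_n\in\mathcal U$ and $|M_n-M|\le\varepsilon$ outside an event of probability $Ce^{-cn}+Ce^{-cn\varepsilon^2}$. Suppose both hold and the gap is positive. By convexity of $|\Gamma|^2$, some permutation coupling $\kappa$ of the batch satisfies
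$$0<|\Gamma(\kappa)|^2-|M_n|^2=-\mathcal J(\kappa)+2\int\langle F(u),z-u\rangle\,d\kappa,\qquad F=(M_n-M)^\top T .$$
By (10), one of its cycles $u_1,\dots,u_\ell$, with steps $\Delta_i=u_{i+1}-u_i$, satisfies
$$c\sum_i|\Delta_i|^2<\sum_i\langle F(u_i),\Delta_i\rangle .$$

Let $p=\sum_i|\Delta_i|$. Both the supremum norm and the Lipschitz constant of $F$ are at most $C\varepsilon$. Since $\sum_i\Delta_i=0$, we get $p^2/\ell\le C\varepsilon\min(p,p^2)$. Thus the cycle has many steps, and they are short on average:
$$\ell\ge c/\varepsilon,\qquad p\le C\varepsilon\ell .$$

We have $\sup_u\mathbb E\,e^{-|Z-u|/\varepsilon}\le C\varepsilon^d$. By Markov's inequality, the expected number of such cycles with $\ell$ points is at most
$$n^\ell e^{C\ell}(C\varepsilon^d)^{\ell-1}\le n\,(C_2n\varepsilon^d)^{\ell-1}.$$

For $d=3$, choose $\varepsilon=(2C_2n)^{-1/3}$. For $d\ge4$, choose $\varepsilon=(\log n/n)^{1/3}$, so that $C_2n\varepsilon^d\le n^{-1/4}$ for large $n$. Summing over $\ell\ge c/\varepsilon$ and adding the Hoeffding terms gives $e^{-ca_n}$ in both cases.

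**Step 4: the lower bound.** By hypothesis, the field $z\mapsto\langle T(u),T(z)\rangle u$ has nonzero curl for some $u$. So there is a circle $\gamma$ in the interior of $\mathcal X$ for which the continuous function
$$f(u)=\oint_\gamma\langle T(u),T(z)\rangle\langle u,dz\rangle$$
is not identically zero. Moreover,
$$\int f\,dr=\oint_\gamma\langle\nabla\varphi,dz\rangle=0,\qquad\int f\,dr_n=\oint_\gamma\langle M_n^\top T,dz\rangle .$$

Put $s=\sqrt{a_n/n}$. Let $\beta=0$ if $d\le3$, and $\beta=1/(ns)\le s$ if $d\ge4$. For a large constant $K$, consider batches drawn from
$$r'=(1-\beta)(1+Ksf)\,r+\beta\,\mathrm{Unif}\{z:\operatorname{dist}(z,\gamma)\le s\}.$$
The tilt contributes $O(s^2)$ to the relative entropy. For $d\ge4$, the tube contributes $O(\beta\log n)=O(s^2)$. Hence $n\,\mathrm{KL}(r'\|r)\le C_Ka_n$.

Place $\lceil1/s\rceil$ equally spaced points $\gamma_i$ on the circle, and let $u_i$ be the sample point nearest to $\gamma_i$. For $2\le t\le\operatorname{diam}(\mathcal X)/s$, the ball of radius $ts$ about $\gamma_i$ has $r'$-mass at least $ct/n$. Thus $\mathbb E|u_i-\gamma_i|^2\le Cs^2$. Since $M_n^\top T$ is uniformly Lipschitz, summation by parts gives
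$$\Big|\sum_i\langle M_n^\top T(u_i),u_{i+1}-u_i\rangle-\int f\,dr_n\Big|\le C\sum_i\big(s^2+|u_i-\gamma_i|^2\big).$$

The right side has mean at most $Cs$. Also, $\mathbb E|\int f\,dr_n-Ks\int f^2dr|\le Cs$. For large $n$, these constants do not depend on $K$. Choosing $K$ large therefore makes the sum over the closed walk $(u_i)$ positive with probability at least $1/2$.

A closed walk decomposes into simple cycles, so one of these has a positive sum. Its permutation coupling satisfies $\langle M_n,\Gamma(\kappa)-M_n\rangle>0$, and hence $|\Gamma(\kappa)|>|M_n|$. The gap is thus positive with probability at least $1/2$ under $r'$. The data processing inequality then gives, under $r$,
$$\mathbb P\big(\mathrm{GMG}_{r_n}(T)>0\big)\ge\tfrac14\,e^{-2n\,\mathrm{KL}(r'\|r)}\ge e^{-Ca_n}.\qquad∎$$
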